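\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mud}{\mu_{\mathrm{dbl}}}

\begin{document}

\title{On the Capacity of the Dependent Insertion-Deletion Channel\\ near Its Alternating Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dependent insertion-deletion channel of bit-patterned media recording carries half a bit per symbol when its insertion and deletion probabilities both equal one. We ask how the capacity leaves this value. When both probabilities equal $1-\eps$, we prove that the capacity is $\frac12+(0.1442\ldots)\eps-\Theta(\eps^{3/2})$ bits as $\eps\to0$, where the slope is an explicit series. The slope is attained by writing each data bit twice, except for a fraction $\sqrt\eps$ of the bits, which are written once.

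More generally, let the two probabilities be $1-2\alpha\eps$ and $1-2(1-\alpha)\eps$, with $\alpha$ fixed. The slope has this same value if and only if the binary entropy of $\alpha$ is at least $\log_2(7/5)$ bits. When the inequality is strict, the correction has exact order $\eps^{3/2}$. In the remaining directions, which include the grains channel, the capacity grows strictly faster.
\end{abstract}

\section{Background}

The capacity of a channel with memory is a supremum over an infinite-dimensional set of inputs, and can seldom be evaluated. Near a noiseless channel it can often be expanded, because the noiseless channel has a single optimal stationary input around which to perturb. Kanoria and Montanari \cite{KM} treat the deletion channel in this way. Nguyen and Armand \cite{NA} do the same for the dependent insertion-deletion (DID) channel, a model of bit-patterned media recording due to Iyengar, Siegel and Wolf \cite{ISW}.

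The DID channel also becomes deterministic at the opposite corner of its parameter square. There insertions and deletions alternate, so that every second input symbol is written twice and the others are lost. Any input whose even and odd subsequences are each uniformly distributed is then optimal, however the two subsequences are coupled. It is therefore not clear which input to perturb. We ask which coupling is selected when the alternation occasionally fails, and what the capacity then is.

The mechanism behind the answer is as follows. Suppose that the alternation fails at rate $\eps$ and that every data bit is sent twice. Each failure lengthens or shortens one output run. The two effects occur in turn, and the rate is exactly half a bit. Now let the encoder shift the alignment of its pairs at rate $\delta\gg\eps$. The effect of the next failure becomes unpredictable from the output, yet it stays predictable from the input and the past output, so it carries information. The shifts cost about $\eps\delta$, and the predictability that remains costs about $\eps^2/\delta$. These costs balance at $\delta=\sqrt\eps$. Most of the paper is spent on showing when no input does essentially better.

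\subsection{Conventions}

Logarithms are natural, and information is in nats unless bits are specified. The binary entropy function is $h$, and $\cH$ denotes an entropy rate. Sequences are binary and two-sided. The \emph{frequency} of a pattern in a stationary sequence is its expected number of occurrences per symbol. The \emph{total per symbol} of a quantity attached to these occurrences is defined likewise. Constants in $O(\cdot)$ may depend on the parameter $\alpha$ below, but not on $\eps$ or on the input.

The bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le D(P\|Q)$ and the Cauchy--Schwarz inequality give, for bounded $g$,
\begin{equation}\label{eq:hell}
|\E_Pg-\E_Qg|^2\le 2D(P\|Q)\left(\E_Pg^2+\E_Qg^2\right).
\end{equation}

\subsection{Definitions}

A sequence $x$ has a \emph{boundary} at $u$ if $x_{u-1}\ne x_u$. A \emph{run} is an interval $[u,v)$ between consecutive boundaries, and it is even or odd according to its length. A run of length one is a \emph{singleton}, and any other run is \emph{long}. A run is \emph{clean} if it and both its neighbors are long.

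The \emph{tracks} of $x$ are $(x_{2j})$ and $(x_{2j+1})$. A track is \emph{fair} if its symbols are independent and uniform. A stationary input is \emph{regular} if almost surely all runs of both tracks are finite. We write $f_X(L)$, $f_Y(\lambda)$ and $f_T(l)$ for the frequencies of input runs, output runs and track runs of the given lengths. The last counts both tracks, per input symbol, so fair tracks have $f_T(l)=2^{-l-1}$.

The \emph{doubled input} $\mud$ is obtained by writing independent fair bits twice each and shifting the result by $0$ or $1$ with equal probability.

\subsection{Channel Model and Known Bounds}

The DID channel is $Y_j=X_{j-Z_j}$. Here $Z$ is a stationary binary Markov chain, independent of $X$, which moves from $0$ to $1$ with probability $p_i$ and from $1$ to $0$ with probability $p_d$. We fix $\alpha\in[0,1]$ and set
\[
p_i=1-2\alpha_0\eps,\qquad p_d=1-2\alpha_1\eps,\qquad \alpha_0=\alpha,\quad \alpha_1=1-\alpha,
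\]
with $\eps>0$ small. Subscripts of $\alpha$ are read modulo $2$. The case $p_i=p_d$ emphasized in \cite{NA} is $\alpha=\frac12$. The grains channel of Mazumdar, Barg and Kashyap \cite{MBK} is $\alpha=1$.

The symbol $X_j$ fills the output positions $[j+Z_j,\;j+1+Z_{j+1})$. We say that there is a \emph{slip} at $j$ if $Z_j=Z_{j+1}$, that is, if $X_j$ is written exactly once. Slips have frequency $\eps+O(\eps^2)$. Between slips, one track is written twice and the other is lost.

The channel is indecomposable, so its capacity is $C=\lim\frac1n\max I(X_0^n;Y_1^n)$ \cite{Gal,MBK,NA}. Let $\cI(\mu)$ be the information rate of a stationary input $\mu$. For upper bounds we use the formulation of \cite[Sec.~III]{NA}: if $p_i,p_d\in(0,1)$, then $C$ is the supremum of $\cI(\mu)$ over stationary ergodic (SE) inputs.

Repeating each bit gives a zero-error code of rate $\frac12$ bit, and revealing $Z$ to the receiver gives $C\le1-p_ip_d/(p_i+p_d)$ bits \cite{ISW,MBK}. Thus $C$ lies between $\frac12$ and $\frac12+\frac12\eps+O(\eps^2)$ bits. Nguyen and Armand add a lower bound from first-order Markov inputs, and a hierarchy of numerical upper bounds that converges for each fixed channel. We know of no earlier determination of the slope at $\eps=0$. Pfister's high-noise expansion \cite{Pf} concerns a different limit, in which the capacity vanishes. The recent exact results for sticky channels \cite{Ko,BPCR} concern models in which runs never merge.

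\subsection{Contributions and Organization}

Put
\[
G(l)=\frac l2\ln\frac{9l^2}{(3l+1)(3l-2)},\qquad \gamma=\sum_{l\ge1}\frac{G(l)}{2^{l+1}},\qquad c_0=\ln\frac{2\sqrt2}{3},\qquad c=c_0+\gamma .
\]
Numerically, $c=0.09997\ldots$ nats, or $0.1442\ldots$ bits. Also put
\[
\theta=h(\alpha)-\ln\tfrac75 .
\]
This is positive for $0.1052\ldots<\alpha<0.8947\ldots$.

\begin{thm}\label{thm:main}
Fix $\alpha\in[0,1]$ and let $\eps\to0$.
\begin{enumerate}
\item[(a)] If $\theta\ge0$, then $C=\frac12\ln2+c\eps+O(\eps^{3/2})$.
\item[(b)] If $\theta>0$, there are constants $K_1,K_2>0$ such that, for all small $\eps$,
\[
K_1\eps^{3/2}\le\tfrac12\ln2+c\eps-C\le K_2\eps^{3/2}.
\]
Moreover, any SE inputs with rate $C-o(\eps)$ converge weakly to $\mud$.
\item[(c)] If $\theta<0$, then $\liminf\,(C-\frac12\ln2)/\eps>c$.
\end{enumerate}
\end{thm}

The input $\mud$ is not Markov of any order, and the Markov laws of a given order form a weakly closed set. So for $\theta>0$, SE Markov inputs of any fixed order fall short of capacity by at least a constant times $\eps$. Part (c) shows that the grains channel has capacity above $\frac12+0.072(1-p_i)$ bits for $p_i<1$ close to one.

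Section~\ref{sec:rate} expresses the information rate through the effect of a single slip. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} proves the upper bounds in (a) and (b), and Section~\ref{sec:beyond} proves (c). Two longer proofs are placed in the appendices.

We borrow three general devices. Accounting for entropy run by run follows \cite{KM}. Comparison with a test distribution on the output is the duality method; see \cite{HSPKS} for finite-state channels and \cite{CR} for run lengths. Revealing block boundaries to the receiver is as in \cite{FD}. The main new steps are the run inequality in Lemma~\ref{lem:comb} and the pair of tests in Appendix~A.

\section{Information Rate Formulation}\label{sec:rate}

\subsection{The Tracks of a Good Input}

Let $M=2\lceil\ln^2\eps\rceil$. Let $\cG$ be the event that each track is nonconstant on $[-M,-1]$ and also on $[1,M]$.

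\begin{lem}\label{lem:tracks}
Let $\mu$ be SE with $\cI(\mu)\ge\frac12\ln2$. For $k\le1/\eps$, the law of $k$ consecutive symbols of a track has divergence $D_k=O(k\eps)$ from the uniform law. For small $\eps$, the input is regular and $P(\cG^c)=O(M\eps)$.
\end{lem}

\begin{IEEEproof}
Since $X$ and $Z$ are independent, $\cI(\mu)\le\cH(Y|Z)$. By subadditivity, $2k\cH(Y|Z)$ is at most the entropy, given $Z$, of those symbols among $X_1,\dots,X_{2k}$ that are written. If this block has $J$ slips, at most $k+J$ of its symbols are written. If $J=0$, they are $k$ consecutive symbols of a track. Hence
\[
k\ln2\le(k+\E J)\ln2-P(J=0)D_k .
\]
Here $\E J=O(k\eps)$ and $P(J=0)\ge(1-2\eps)^{2k}$, which proves the first claim.

For an event $A$, \eqref{eq:hell} gives $P(A)=O(Q(A)+D(P\|Q))$. Taking $k=M/2$ bounds $P(\cG^c)$. The event that some track is constant is invariant and lies in $\cG^c$, so it has probability zero. By recurrence, $\mu$ is regular.
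\end{IEEEproof}

We call a regular input \emph{tame} if it satisfies this bound on $P(\cG^c)$. Every stationary input with fair tracks is tame.

\subsection{A Single Slip}

Let $\beta\in\{0,1\}$ be independent of $X$, with $P(\beta=z)=\alpha_z$. Let $Z^*$ be the state sequence with $Z_0^*=Z_1^*=\beta$ and no other slip, and let $Y^*$ be the resulting output. For a regular input, $Y^*$ has exactly one odd run. Write its length as $2m+1$.

Let $[u,v)$ be the input run that contains $0$, and put $L=v-u$. Moving the slip within this run, with $z=Z_u^*$ held fixed, does not change $Y^*$. We call $z$ the \emph{mode}. Each input run thus has two modes. Mode $z$ produces a value $m_z$ of $m$, and we give it the weight $N_z=\sum_{j=u}^{v-1}\alpha_{z+j-u}$. If neither neighbor of the run is a singleton, then
\begin{equation}\label{eq:modes}
\begin{array}{lll}
L=2l: & N_0=N_1=l, & m_0=l,\quad m_1=l-1,\\[2pt]
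L=2l+1: & N_z=l+\alpha_z, & m_0=m_1=l .
\end{array}
\end{equation}
A singleton on the left is lost exactly when $Z_u^*=0$. A singleton on the right is lost exactly when $Z_v^*=1$, where $Z_v^*\equiv z+L-1\pmod 2$. Each such loss extends the odd run and raises $m_z$ by at least one.

The \emph{score} of the run is $\sum_zN_z\ln\frac{3N_z}{3m_z+1}$. Let $N$ be the weight of the mode realized by $Z^*$. By stationarity, the total score per symbol is
\[
\Lambda(\mu)=\E\ln\frac{3N}{3m+1}.
\]
The \emph{capped score} and its total $\hat\Lambda(\mu)$ are defined with $\min(m,L+1)$ in place of $m$. The capped logarithm is a bounded random variable.

A clean run of length $2l$ has score $2G(l)$. Under $\mud$ these runs have frequency $2^{-l-2}$, so $\Lambda(\mud)=\gamma$.

\begin{lem}\label{lem:oneslip}
Let $\mu$ be tame and $M\le n\le1/\eps$. Let $F$ be a function of an odd output run and the $n$ symbols after it, with $|F|\le K$, and let $F^*$ be its value in $Y^*$. Then the total of $F$ per symbol is $\eps\,\E F^*+O(Kn\eps^2)$.
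\end{lem}

\begin{IEEEproof}
Every odd output run contains a symbol written at a slip. Call a slip bad if the corresponding translate of $\cG$ fails, or if another slip lies within distance $n+2M$. Bad slips have frequency $O(n\eps^2)$. Any other slip lies alone in an odd run, and that run and the next $n$ symbols are as in $Y^*$. Finally, the event that $Z_0=Z_1=z$ with no other slip within distance $n+2M$ is independent of $X$ and has probability $\alpha_z\eps(1+O(n\eps))$.
\end{IEEEproof}

\subsection{The Rate Formula}

Define a test distribution on run lengths by
\[
q(\lambda)=\omega(\lambda)e^{-\kappa\lambda},\qquad \omega(2l)=1,\qquad \omega(2m+1)=\frac{\eps(3m+1)}{\sqrt2},
\]
where $\kappa$ makes the total mass one. At $\kappa=\frac12\ln2$, the even terms sum to $1$ with derivative $-4$, and the odd terms sum to $4\eps$. Hence $\kappa=\frac12\ln2+\eps+O(\eps^2)$.

Let $r\le1$ be the frequency of output runs. Conditioned on a boundary at $0$, the successive output run lengths $\lambda_0,\lambda_1,\dots$ form a stationary sequence. Denote its law by $P^\circ$, and put
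\[
d=r\,D\big(P^\circ_{\lambda_0,\lambda_1^\infty}\,\big\|\,q\times P^\circ_{\lambda_1^\infty}\big),\qquad
\tau=\sum_{m>M}f_Y(2m+1)\ln\frac{3m+1}{3M+1}.
\]
Both quantities are nonnegative.

\begin{prop}\label{prop:rate}
For tame $\mu$,
\[
\cI(\mu)=\tfrac12\ln2+\eps c_0+\eps\,\E\Big[\ln\frac{3N}{3m+1};\cG\Big]-d-\tau+O(\eps^{7/4}).
\]
\end{prop}

\begin{IEEEproof}
Abramov's formula \cite{Ab} gives $\cH(Y)=rH(\lambda_0|\lambda_1^\infty)$. As $\sum_\lambda\lambda f_Y(\lambda)=1$, it follows that
\[
\cH(Y)=\kappa-\sum_\lambda f_Y(\lambda)\ln\omega(\lambda)-d .
\]
Apply Lemma~\ref{lem:oneslip} with $n=M$ to $F=-\ln\omega(2\min(m,M)+1)$, which is $O(\ln\frac1\eps)$. Since $m\le M$ on $\cG$,
\begin{equation}\label{eq:HY}
\cH(Y)=\kappa+\eps\,\E\Big[\ln\frac{\sqrt2}{\eps(3m+1)};\cG\Big]-d-\tau+O(\eps^{7/4}).
\end{equation}

Given $X$, the output determines and is determined by the values of $Z$ at the input boundaries. The Markov property then gives
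\[
\cH(Y|X)=\sum_Lf_X(L)H(Z_L|Z_0).
\]
This argument is from \cite[Sec.~IV-B]{NA}. The closed form stated there corresponds to geometric run lengths, and we need the general form.

Let $L\le2M$. Given $Z_0=z$, the interval $[0,L)$ has an odd number of slips with probability $2\eps N_z(1+O(M\eps))$. Also $P(Z_0=z)=\frac12+O(\eps)$. Therefore
\[
H(Z_L|Z_0)=\eps\sum_zN_z\ln\frac{e}{2\eps N_z}+O\big(LM\eps^2\ln\tfrac1\eps\big).
\]
For every $L$ we have $H(Z_L|Z_0)\le LH(Z_1|Z_0)=O(L\eps\ln\frac1\eps)$. Since $L\le2M$ on $\cG$, tameness gives
\[
\cH(Y|X)=\eps\,\E\Big[\ln\frac e{2\eps N};\cG\Big]+O(\eps^{7/4}).
\]
Subtracting this from \eqref{eq:HY} proves the claim.
\end{IEEEproof}

\section{Capacity Lower Bound}\label{sec:lower}

Let $\delta=\sqrt\eps$. Cover the integers by a stationary renewal sequence of tiles, of length $1$ with probability $\delta$ and of length $2$ otherwise. Fill each tile with copies of its own independent fair bit. A tile meets each track at most once, so both tracks are fair, even given the tiling.

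\begin{prop}\label{prop:lower}
For every fixed $\alpha\in[0,1]$, this input has rate $\frac12\ln2+c\eps+O(\eps^{3/2})$.
\end{prop}

We prove this by evaluating the terms in Proposition~\ref{prop:rate}.

\subsection{The Score Term}

Let $R$ be the least radius such that both tracks are nonconstant on $[-R,-1]$ and on $[1,R]$. The variable $\ln\frac{3N}{3m+1}$ is $O(R)$ and is determined by $\beta$ and $X_{-R}^R$. Given the tiling, $R$ has a uniformly exponential tail.

Couple the input with $\mud$ so that the two agree between the tiles of length $1$ nearest to the origin on either side. The nearest such tile is at distance $k$ with probability $O(\delta)$. The two logarithms can then differ only if $R\ge k$ in both sequences. Summing over $k$ gives
\[
\E\Big[\ln\frac{3N}{3m+1};\cG\Big]=\Lambda(\mud)+O(\delta)=\gamma+O(\sqrt\eps).
\]

\subsection{The Divergence Term}

The channel sends the tile $[u,v)$ to $[u+Z_u,v+Z_v)$. Discard the empty images. The output is then a sequence of tiles of lengths $\ell_k\in\{1,2,3\}$, filled with fair bits that are independent of each other and of the lengths. In particular, output runs have uniformly exponential tails, and $\tau=O(\eps^2)$. It remains to prove $d=O(\eps^{3/2})$.

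Let $V_k$ be the state $Z_v$ at the right end of the $k$th surviving tile. The pairs $(\ell_k,V_k)$ form a stationary Markov chain whose transitions depend only on $V_{k-1}$. It has two properties.

First, in the absence of slips $\ell_k=2$. The state then changes from $0$ with probability $\delta$, and from $1$ with probability $\delta(1-\delta)$. So the transition law is within $O(\eps)$, in total variation, of the law that outputs $2$ and flips the state with probability $\delta$.

Second, both $P(\ell_k=3|V_{k-1}=0)$ and $P(\ell_k=1|V_{k-1}=1)$ equal $2\eps+O(\eps\delta)$. The other two conditional probabilities of an odd length are $O(\eps\delta)$, since those events need a slip and an input tile of length $1$.

Put $\xi_k=\E[(-1)^{V_k}\mid\ell_j,\,j\le k]$. The first property gives
\[
\E|\xi_k|=\E\sum_\ell\Big|\E\big[(-1)^{V_k}1\{\ell_k=\ell\}\,\big|\,\ell_j,\,j<k\big]\Big|\le(1-2\delta)\E|\xi_{k-1}|+O(\eps).
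\]
By stationarity, $\E|\xi_k|=O(\eps/\delta)$. By the second property, the conditional probabilities of $\ell_k=3$ and $\ell_k=1$ given the earlier lengths are $\eps(1\pm\xi_{k-1}+O(\delta))$. Let $\rho=(\eps,1-2\eps,\eps)$. Bounding divergence by $\chi^2$, and using that conditioning reduces entropy, we get
\[
\tfrac1jD\big(P_{\ell_1^j}\,\|\,\rho^{\otimes j}\big)=O\big(\eps(\E\xi_0^2+\delta^2)\big)=O(\eps^{3/2})\qquad\text{for all }j.
\]

The numbers of tiles in successive output runs are independent geometric variables of mean $2$, independent of the tile lengths. Let $q'$ be the run-length law obtained when the tile lengths are independent with law $\rho$. Conditioning on the numbers of tiles and applying the data processing inequality gives $D(P^\circ_{\lambda_1^k}\|q'^{\otimes k})=O(k\eps^{3/2})$. Since $d/r=\lim\frac1kD(P^\circ_{\lambda_1^k}\|q^{\otimes k})$,
\begin{equation}\label{eq:dq}
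d/r\le O(\eps^{3/2})+\E^\circ\ln\frac{q'(\lambda_0)}{q(\lambda_0)} .
\end{equation}

Now $q'(\lambda)$ is the sum of $\prod(\rho(\ell)/2)$ over the compositions of $\lambda$ into parts $\ell\in\{1,2,3\}$. Put $y=\sqrt{(1-2\eps)/2}=e^{-\kappa+O(\eps^2)}$. The composition with no odd part contributes $y^\lambda$. For $\lambda=2m+1$, those with one odd part contribute
\[
\tfrac\eps2\big((m+1)y^{2m}+my^{2m-2}\big)=y^\lambda\omega(\lambda)(1+O(\eps)).
\]
Those with $j$ odd parts contribute at most $y^\lambda(K\eps\lambda)^j/j!$, with $K$ an absolute constant. Summing over $j\equiv\lambda\pmod2$ gives
\[
\ln\frac{q'(\lambda)}{q(\lambda)}\le O(\eps^2\lambda^2)+O(\eps)1\{\lambda\text{ odd}\}.
\]
A run is odd with probability $O(\eps)$, so the last term of \eqref{eq:dq} is at most $O(\eps^2)$. This proves Proposition~\ref{prop:lower}.

\section{Capacity Upper Bound}\label{sec:upper}

\subsection{An Inequality between Runs and Track Runs}

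The score depends on how the two tracks are coupled. We bound it by a quantity that does not. Give a track run of length $l$ the \emph{value} $G(l)$, and put
\[
\Gamma(\mu)=\sum_lf_T(l)G(l),\qquad
\sigma(\mu)=\theta f_X(1)+\sum_{l\ge1}\frac{f_X^{\mathrm{cl}}(2l+1)}{12\,l(l+1)},
\]
where $f_X^{\mathrm{cl}}$ counts clean runs only.

\begin{lem}\label{lem:comb}
If $\theta\ge0$, every regular input satisfies $\hat\Lambda(\mu)\le\Gamma(\mu)-\sigma(\mu)$.
\end{lem}

\begin{IEEEproof}
Write $G=(g_+-g_-)/2$, where
\[
g_+(l)=l\ln\frac{3l}{3l-2}=\int_0^{2/3}\frac{l\,dt}{l-t},\qquad
g_-(l)=l\ln\frac{3l+1}{3l}=\int_0^{1/3}\frac{l\,dt}{l+t}.
\]
The function $g_+$ decreases and $g_-$ increases. So $G$ decreases to $\frac16$, starting from $G(1)=\ln\frac32$ and $G(2)=\ln\frac97$. Every lower bound on $m_z$ used below is at most $L+1$, so the estimates apply to capped scores.

\emph{Step 1: clean runs.} A clean run is the union of two whole track runs, of lengths $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$. If $L$ is even, its score equals their value. If $L=2l+1$, the score is convex in $\alpha$ and hence at most $g_+(l+1)-g_-(l)$. With $g=g_++g_-$, the value then exceeds the score by at least $\frac12(g(l)-g(l+1))$. Since
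\[
g'(l)=\int_{-2/3}^{1/3}\frac{t\,dt}{(l+t)^2}\le\int_{-2/3}^{-1/3}\frac{t\,dt}{l^2}=-\frac1{6l^2},
\]
the excess is at least $1/(12l(l+1))$.

\emph{Step 2: allotting the other track runs.} Call a maximal string of consecutive singletons a \emph{burst}. Bursts are finite by regularity. For $i=1,2$, let $e_i$ be the frequency of long runs with exactly $i$ singleton neighbors. Bursts have frequency $e_1/2+e_2$.

We have $x_{j-1}\ne x_{j+1}$ exactly when $j$ is the first or last position of a long run. So track runs are twice as frequent as long runs, and those not used in Step~1 have frequency $2e_1+2e_2$. This provides two for each burst and one for each long run with exactly one singleton neighbor. Each is worth at least $\frac16$. We assign the following ones explicitly; they are distinct and lie outside clean runs.
\begin{itemize}
\item A burst of length one, as in $00\underline100$, is itself a track run of length $1$.
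\item If both neighbors of this burst have length $2$, as in $10\underline01\underline001$, it also receives the underlined track run of length $2$.
\item A run of length $2$ with exactly one singleton neighbor, as in $11\underline0010$ or its mirror image, receives the underlined track run of length $1$.
\end{itemize}

\emph{Step 3: long runs next to singletons.} The scores of these runs have the following upper bounds:
\[
\begin{array}{c|cc}
 & \text{one singleton neighbor} & \text{two singleton neighbors}\\ \hline
L=2 & \ln\frac97 & \ln\frac9{10}\\[2pt]
L\ge3 & 0 & -\frac13
\end{array}
\]
For $L=2$ this follows from $m_1=0$ and from $m_0\ge2$ or $m_0\ge3$.

For $L\ge3$ we use that $l\ln\frac{3l}{3l+a}$ decreases in $l$ for $a>0$, and that $g_+(2)=\ln\frac94$. If $L=2l\ge4$, the two bounds are
\[
g_+(l)+l\ln\tfrac{3l}{3l+4}\le\ln\tfrac{27}{28}<0,\qquad g_+(l)+l\ln\tfrac{3l}{3l+7}\le\ln\tfrac{27}{40}<-\tfrac13 .
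\]
If $L=2l+1$, each singleton neighbor extends one mode, and two neighbors extend different modes. By convexity we may take the weights to be $l$ and $l+1$. With one mode extended, either both terms are negative or the score is at most $g_+(l+1)+l\ln\frac{3l}{3l+4}\le\ln\frac{27}{28}$. With both extended, it is at most $\ln\frac37$. This proves the table.

Let each of these runs pass a \emph{share} of its score to each adjacent burst. The share is $\frac12\ln\frac9{10}$ if $L=2$, and $-\frac16$ if $L\ge3$. A run with two singleton neighbors retains at most $0$. A run with one retains at most $\frac16$ if $L\ge3$, and at most $\ln\frac97-\frac12\ln\frac9{10}<G(1)$ if $L=2$. In every case the allotted value covers what is retained.

\emph{Step 4: bursts.} In a burst of length $k$, mode $0$ is extended for every singleton except the first, and mode $1$ for every singleton except the last. The total score of the burst is therefore at most
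\[
k(\ln3-h(\alpha))-(k-1)\ln4=\ln\tfrac{15}7+(k-1)\ln\tfrac{15}{28}-k\theta .
\]
We add the two shares, which are negative, and compare the sum with the allotted value minus $k\theta$. There are three cases:
\[
\begin{array}{ll}
k=1,\text{ both neighbors of length }2: & \ln\frac{15}7+\ln\frac9{10}=G(1)+G(2),\\[3pt]
k=1,\text{ otherwise}: & \ln\frac{15}7+\frac12\ln\frac9{10}-\frac16<0.55<G(1)+\frac16,\\[3pt]
k\ge2: & \ln\frac{15}7+\ln\frac{15}{28}<0.14<\frac13 .
\end{array}
\]
So each burst leaves an excess of at least $k\theta$. Taking totals per symbol proves the lemma.
\end{IEEEproof}

\subsection{The First-Order Bound}

\begin{prop}\label{prop:upper}
Let $\theta\ge0$, and let $\mu$ be SE with $\cI(\mu)\ge\frac12\ln2$. Then
\[
\cI(\mu)\le\tfrac12\ln2+c\eps-\eps\sigma(\mu)-\tfrac12d+O(\eps^{7/4}).
\]
\end{prop}

\begin{IEEEproof}
By Lemma~\ref{lem:tracks}, $\mu$ is tame. The expectation in Proposition~\ref{prop:rate} is then at most $\hat\Lambda(\mu)+O(M\eps)$. By Lemma~\ref{lem:comb}, it suffices to show that $\eps(\Gamma(\mu)-\gamma)\le\frac12d+O(\eps^2)$.

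A track run of length $l$ and its two neighboring symbols in the track are all written twice with probability at least $\frac12-O(l\eps)$. The track run then becomes an output run of length $2l$. Put $\Phi(\lambda)=2G(\lambda/2)1\{\lambda\text{ even}\}-\gamma\lambda$. Since $G$ is positive and bounded and $\sum lf_T(l)=1$,
\[
\Gamma(\mu)-\gamma\le\sum_\lambda f_Y(\lambda)\Phi(\lambda)+O(\eps)=r\,\E^\circ\Phi(\lambda_0)+O(\eps).
\]
The definition of $\gamma$ gives $\E_q\Phi=O(\eps)$, and hence $\ln\E_qe^{2\eps\Phi}=O(\eps^2)$. The variational formula for divergence now gives
\[
2\eps\,\E^\circ\Phi(\lambda_0)\le D(P^\circ_{\lambda_0}\|q)+O(\eps^2)\le d/r+O(\eps^2),
\]
as required.
\end{IEEEproof}

Propositions~\ref{prop:lower} and~\ref{prop:upper} prove Theorem~\ref{thm:main}(a), and supply $K_2$ in (b).

They also give the convergence claim in (b). If $\theta>0$ and $\cI(\mu)=C-o(\eps)$, then $\sigma(\mu)\to0$. Long runs that are not clean have frequency at most $2f_X(1)$. So any weak limit has no odd runs, and its tracks are fair by Lemma~\ref{lem:tracks}. All its boundaries have a common parity, which means that it is obtained by doubling some sequence. The shift exchanges the two parities, so they are equally likely and the underlying sequence has the same law under both. This is the law of a track, and the limit is therefore $\mud$.

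\subsection{Necessity of the Three-Halves Power}

\begin{prop}\label{prop:second}
If $\theta>0$, then $\liminf\,(\frac12\ln2+c\eps-C)/\eps^{3/2}>0$.
\end{prop}

The full proof is in Appendix~A. If the claim failed, a good input would have almost no singletons on the scale $\eps^{-1/2}$, and each output run would be almost independent of the later ones. We test this independence in two ways. If the parity of the input boundaries persists on that scale, an odd output run is correlated with the next odd run. If it does not persist, an odd run is correlated with the number of boundaries that follow it. Proposition~\ref{prop:second} completes the proof of Theorem~\ref{thm:main}(b).

\section{Capacity beyond the Threshold}\label{sec:beyond}

The case of equality in Step~4 is the periodic pattern $001001\ldots$. When $\theta<0$, this pattern scores more than the value of its track runs. We show that it can be introduced while both tracks stay fair.

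Fix an integer $k$. Draw $w$ uniformly from $\{0,1\}^{3k}$. Let $w'=w$, except that the words $(001)^k$ and $(010)^k$ are exchanged. Form the word $w_1w_1'w_2w_2'\cdots$ of length $6k$. Let $\mu_k$ be a concatenation of independent words of this kind, with a uniform offset. Both tracks are fair, so $\Gamma(\mu_k)=\gamma$.

\begin{lem}\label{lem:gain}
If $\theta<0$, then $\Lambda(\mu_k)>\gamma$ for all large $k$.
\end{lem}

\begin{IEEEproof}
We total the scores minus the values. Clean even runs contribute zero. Each word consists of aligned equal pairs, except for $(000110)^k$ and $(001)^{2k}$, which have probability $2^{-3k}$ each.

The interior runs of $(000110)^k$ are clean and even. Each interior period of $(001)^{2k}$ has a singleton with $m_0=m_1=0$, a run of length $2$ with $m_0=3$ and $m_1=0$, and track runs of lengths $1$ and $2$. It contributes
\[
\ln3-h(\alpha)+\ln\tfrac9{10}-G(1)-G(2)=-\theta .
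\]
A bounded number of runs and track runs remain at each end of an exceptional word. The score of such a run is $O(m_0+m_1+1)$. This has bounded mean, uniformly in $k$, because the tracks outside the word are fair and independent of it. Thus
\[
\Lambda(\mu_k)-\gamma=\frac{2^{-3k}}{6k}\big(-2k\theta+O(1)\big),
\]
which is positive for large $k$.
\end{IEEEproof}

Using $\mu_k$ for a fraction $t$ of the time raises the score in proportion to $t$. The following lemma, proved in Appendix~B, shows that the accompanying loss is only quadratic in $t$.

\begin{lem}\label{lem:mix}
For each $k$ there is a constant $K$ such that, for all $t\in[0,1]$,
\[
\liminf_{\eps\to0}\frac{C-\frac12\ln2}{\eps}\ge c+t\big(\Lambda(\mu_k)-\gamma\big)-2Kt^2 .
\]
\end{lem}

Choosing $k$ large and then $t$ small proves Theorem~\ref{thm:main}(c).

\section{Concluding Remarks}

For $\theta>0$, rare slips select the doubled input from the many inputs that are optimal at $\eps=0$. The doubled input itself gains nothing over half a bit. The gain $c\eps$ comes from changes of alignment that disappear in the limit. Three questions remain.

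\paragraph{The Second Coefficient}
We have found the order of the correction, but not its coefficient. We have not shown that $(\frac12\ln2+c\eps-C)/\eps^{3/2}$ converges, and we give no explicit range of $\eps$ for the bounds.

\paragraph{The Grains Channel}
For $\theta<0$ we have only the strict inequality in Theorem~\ref{thm:main}(c). The exact slope, and the coupling of the tracks that attains it, are open.

\paragraph{Larger State Alphabets}
The models of \cite[Sec.~VI]{ISW} allow longer misalignments. A nearly periodic state process of this kind would involve more than two tracks, and would call for a counterpart of Lemma~\ref{lem:comb}.

\section*{Appendix A}

We prove Proposition~\ref{prop:second}. Suppose that it fails. Then along some sequence $\eps\to0$ there are SE inputs $\mu$ with $\cI(\mu)\ge\frac12\ln2+c\eps-o(\eps^{3/2})$. By Proposition~\ref{prop:upper},
\[
\sigma(\mu)=o(\sqrt\eps),\qquad d=o(\eps^{3/2}).
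\]
As shown in Section~\ref{sec:upper}, also $\mu\to\mud$. Put $n=\lceil\eps^{-1/2}\rceil$.

\subsection*{A. Preliminaries}

Since $\theta>0$, we have $f_X(1)=o(1/n)$. Let $\cE$ be the event that the input run containing $0$ is clean, even and of length at most $2M$. The definition of $\sigma$ and Lemma~\ref{lem:tracks} give
\begin{equation}\label{eq:E}
P(\cE^c)=O(M^3\sigma+M\eps)=o(n^{-1/2}).
\end{equation}

If $j$ lies in the input run $[u,v)$, put $s_j=(-1)^v$. Put $b_j=(-1)^{(v-u)/2}$ if this run is even, and $b_j=0$ otherwise. Let $\bar s=\frac1n\sum_{j=1}^ns_j$. Under $\mud$, the sequence $s_j$ is constant, boundaries have frequency $\frac14$, and
\[
\E b_0=\sum_{l\ge1}(-1)^l\,l\,2^{-l-1}=-\tfrac19 .
\]
It follows that under $\mu$ we have $\E b_0\to-\frac19$ and, with errors in $L^1$,
\begin{equation}\label{eq:lln}
\frac1n\sum_{j=1}^nb_js_j=-\frac{\bar s}9+o(1),\qquad
\frac1n\sum_w1=\frac14+o(1),\qquad
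\frac1n\sum_w(-1)^w=\frac{\bar s}4+o(1),
\end{equation}
where $w$ ranges over the input boundaries in $[1,n]$. Indeed, on a block of large fixed length the three errors are small under $\mud$, by the ergodic theorem. They are bounded and $\mud$-almost surely continuous, so they are also small under $\mu$. Splitting $[1,n]$ into such blocks gives \eqref{eq:lln}.

Define $a(2m+1)=(-1)^m$ and $a(2l)=0$. By \eqref{eq:modes}, a slip in mode $z$ in a clean even run containing $j$ produces an odd run with
\begin{equation}\label{eq:sign}
a=(-1)^zb_j .
\end{equation}
Since $\sum_m(3m+1)(-\frac12)^m=0$, we have $\E_qa=O(\eps^2)$. Also $\E_qa^2=O(\eps)$.

Write $\langle\cdot\rangle=r\E^\circ[\cdot]$ for totals per symbol over output runs, so that $\langle a^2\rangle=O(\eps)$. Let $F$ be a bounded function of the later run lengths $\lambda_1^\infty$. Applying \eqref{eq:hell} to $a(\lambda_0)F$ and the two laws in the definition of $d$ gives
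\begin{equation}\label{eq:test}
|\langle aF\rangle|\le O(\eps^2)\sup|F|+O\Big(\sqrt{d\,\big(\langle a^2F^2\rangle+\eps\langle F^2\rangle\big)}\Big).
\end{equation}

\subsection*{B. First Test: The Number of Later Boundaries}

Let
\[
S=\sum_{k\ge1}\Big(1-\frac{\lambda_1+\dots+\lambda_k}n\Big)_+ .
\]
Fix $K$, and let $F$ be $S-n/8$ clipped to $[-K\sqrt n,K\sqrt n]$. By \eqref{eq:test}, $\langle aF\rangle=o(\eps)$. Lemma~\ref{lem:oneslip} then gives $\E[a^*F^*]=o(1)$.

Let $S^{(z)}$ and $F^{(z)}$ be the values produced by a single slip in mode $z$ in the run $[u,v)$ containing $0$. The two modes of an even run have equal weights. So stationarity, \eqref{eq:E} and \eqref{eq:sign} give
\begin{equation}\label{eq:diff}
\E\big[b_0\big(F^{(0)}-F^{(1)}\big);\cE\big]=o(1).
\end{equation}

We compute this difference on $\cE$. The odd run ends at $v+Z_v^*$, where $Z_v^*=1-z$. An input boundary $w>v$ that is not an end of a singleton becomes an output boundary at $w+Z_w^*$. If $w-v$ is even, its distance from the end of the odd run is $w-v$ in both modes. If $w-v$ is odd, the distance is $w-v-1$ in mode $0$ and $w-v+1$ in mode $1$. Let $J$ be the number of singletons in $[1,2n]$, so that $\E J=o(1)$. Then
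\[
S^{(0)}-S^{(1)}=\frac2n\,\#\{\text{boundaries }w\in(v,v+n):\ w-v\text{ odd}\}+O\Big(J+\frac1n\Big).
\]
By \eqref{eq:lln}, this equals $\frac14(1-s_0\bar s)+o(1)$ in $L^1$.

It remains to account for the clipping. On $\cE$, each $S^{(z)}$ is within $O(M)$ of the sum of $(1-j/n)_+1\{X_{j-1}\ne X_{j+1}\}$ over the positive $j$ of one parity. For a fair track, this sum has mean $n/8+O(1)$ and variance $O(n)$. By Lemma~\ref{lem:tracks}, the relevant part of each track is within $o(1)$ of fair in total variation. Chebyshev's inequality therefore shows that clipping occurs with probability $O(K^{-2})+o(1)$.

Clipping is $1$-Lipschitz, so \eqref{eq:diff} yields $\E[b_0(1-s_0\bar s)]=O(K^{-2})+o(1)$. As $K$ is arbitrary,
\begin{equation}\label{eq:first}
\E[b_0s_0\bar s]\to-\tfrac19 .
\end{equation}

\subsection*{C. Second Test: The Next Odd Run}

Now let $F=a(\lambda_k)$, where $k\ge1$ is the first index with $\lambda_k$ odd, provided that $\lambda_1+\dots+\lambda_{k-1}\le n$. Otherwise let $F=0$. Then $\langle F^2\rangle=O(n\eps)$.

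The product $aF$ is nonzero only for pairs of successive odd runs within distance $n$. Omit the pairs in which either run contains a slip at which the translate of $\cG$ fails, or a slip within distance $4M$ of another. These pairs have frequency $O(M\eps^2)$. Each remaining pair comes from two slips at distance at most $n+O(M)$. Hence $\langle a^2F^2\rangle=O(n\eps^2)$, and \eqref{eq:test} gives
\begin{equation}\label{eq:small}
\langle aF\rangle=o(n\eps^2).
\end{equation}

We next compute $\langle aF\rangle$ directly. At a cost of $o(n\eps^2)$, we may omit pairs with a third slip within distance $2n$ and pairs for which the translate of $\cE$ fails at either slip. At the same cost we may move the cutoff distance by $O(M)$.

Consider, then, two clean even input runs $[u,v)$ and $[u',v')$, of lengths $L,L'\le2M$, with $0\le u'-v\le n$. The probability of one slip in each and no other slip within distance $2n$ is $LL'\eps^2(1+o(1))$. If the first has mode $z$, the second has mode $z'\equiv1-z+u'-v\pmod2$. By \eqref{eq:sign}, the product of the two values of $a$ is $-b_us_ub_{u'}s_{u'}$. Summing over such pairs and using \eqref{eq:lln},
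\[
\langle aF\rangle=-\eps^2\sum_{j=1}^n\E[b_0s_0b_js_j]+o(n\eps^2)=\frac{n\eps^2}9\big(\E[b_0s_0\bar s]+o(1)\big).
\]
Together with \eqref{eq:small}, this gives $\E[b_0s_0\bar s]\to0$, which contradicts \eqref{eq:first}. \hfill$\blacksquare$

\section*{Appendix B}

We prove Lemma~\ref{lem:mix}. Fix $k$ and $t$, and put $B=2\lceil\eps^{-1/4}\rceil$. Let $\pi_0$ and $\pi_1$ be the laws of $X_1^B$ under $\mud$ and $\mu_k$. Send independent blocks with law $\pi=(1-t)\pi_0+t\pi_1$. This input has fair tracks.

\subsection*{A. Reduction to One Slip}

Reveal to the receiver the state at the start of each block, and whether the block has more than one slip. Away from slips, the state is $0$ at every output boundary. Since the tracks are fair, the receiver can already guess the starting state from the next output boundary with error probability $O(\eps)$. A block has more than one slip with probability $O(B^2\eps^2)$. By Fano's inequality, the side information therefore raises the mutual information by $O(\eps\ln\frac1\eps)$ per block, which is $o(\eps)$ per symbol.

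With the side information, the receiver can separate the outputs of the blocks. As the input blocks are independent, the mutual information is at least the sum of their contributions. A block with no slip contributes $\frac B2\ln2$. A block has exactly one slip with probability $B\eps(1+O(B\eps))$. Given this event, the starting state $z$ and the slip position $j$ have probability $B^{-1}\alpha_{z+j-1}(1+O(B\eps))$. By the continuity bound for entropy in total variation, dropping the last factor changes the contribution of such a block by $O(B^2\eps+B\eps\ln\frac1\eps)=o(1)$.

Let $W_z$ be the resulting one-slip channel with starting state $z$. We have shown that
\begin{equation}\label{eq:block}
C\ge\tfrac12\ln2+\eps\Big(\tfrac12\sum_zI(\pi,W_z)-\tfrac B2\ln2\Big)+o(\eps).
\end{equation}

\subsection*{B. The One-Slip Channel}

An output $y$ of $W_z$ has length $|y|=B+1-2z$ and exactly one odd run, of length $2m+1$. Together with the input $x$, it identifies the input run that contains the slip. So $W_z(y|x)=2N/B$, with $N$ computed inside the block. On such outputs define
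\[
Q_z(y)=\frac{3m+1}{|y|}\,2^{-(|y|+1)/2}.
\]
The word $y$ can be cut into equal pairs and one single symbol in $m+1$ ways, and into equal pairs and one equal triple in $m$ ways. Since $3m+1=(m+1)+2m$, the measure $Q_z$ is a mixture of two probability laws, with weights $(|y|\pm1)/(2|y|)$. Both write independent fair bits twice each, except for one uniformly chosen bit. The first law writes that bit once, and the second writes it three times.

Now $I(\pi,W_z)=\E\ln(W_z/Q_z)-D(\pi W_z\|Q_z)$. Track runs have exponential tails, so the ends of the block affect the first term by $o(1)$. Therefore
\begin{equation}\label{eq:one}
\tfrac12\sum_zI(\pi,W_z)-\tfrac B2\ln2=c_0+(1-t)\gamma+t\Lambda(\mu_k)-\tfrac12\sum_zD(\pi W_z\|Q_z)+o(1).
\end{equation}

Two facts bound the divergences. First, the two alignments of $\mud$ produce the two components of $Q_z$, up to $O(1/B)$ in total variation. So $\|\pi_0W_z-Q_z\|_1\to0$.

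Second, $\pi_iW_z\le KQ_z$ for $i=0,1$, with $K$ depending only on $k$. Indeed, given the offset and the slip position, all but $O(k)$ of the written symbols are independent fair bits. So each output has conditional probability at most $2^{-B/2+O(k)}$. At most $2m+2$ slip positions are compatible with a given $y$, and each has probability at most $2/B$.

These facts give
\[
D(\pi W_z\|Q_z)\le\chi^2(\pi W_z\|Q_z)\le2\chi^2(\pi_0W_z\|Q_z)+2t^2\chi^2(\pi_1W_z\|Q_z)\le o(1)+2Kt^2 .
\]
Substituting into \eqref{eq:one} and \eqref{eq:block} proves the lemma. \hfill$\blacksquare$

\end{document}
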